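# STRONG MIXED SYMMETRIC DUALITY FOR POLE-FREE RATIONAL KERNELS UNDER MIXED CONVEXITY

Claude

*Autonomous unpublished manuscript*

The mixed symmetric dual programs of Yang, Teo and Yang are studied with their Wolfe and Mond–Weir blocks allowed to interact. The kernel is a polynomial, or a rational function whose denominator has no real zero. It is assumed to satisfy, on the whole space, a mixed convexity condition that yields weak duality. With no Hessian hypothesis and no constraint qualification, the two optimal values are shown to agree unless both programs are infeasible. A program attains its finite value if the support function in its objective is piecewise linear on the nonnegative orthant, and no other support function guarantees this for all such kernels. The main tool is a saddle point theorem on unbounded boxes for pole-free rational functions whose Kuhn–Tucker points on boxes are always saddle points.

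**Key Words:** Mixed Symmetric Duality; Support Function; Rational Function; Saddle Point; Frank–Wolfe Theorem

## 1. INTRODUCTION

Dual linear programs have equal values unless both are infeasible, and finite values are attained. Nonlinear symmetric duality, from Dantzig, Eisenberg and Cottle [9] to Mond and Schechter [18], has instead relied on a nondegenerate Hessian at a solution that is assumed to exist. Chandra, Husain and Abha [8] combined the Wolfe and Mond–Weir models in one mixed pair, and Yang, Teo and Yang [21] added support functions. In [21] the two blocks do not interact, and strong duality requires a nonsingular Hessian in one block and a definite Hessian and a nonzero constraint vector in the other. The later versions known to us, such as [1], have hypotheses of the same kind.

We ask whether, for a polynomial kernel, the convexity behind mixed weak duality already gives the full duality theorem of linear programming, even if the blocks are coupled. Under hypothesis (H) of Section 4 we answer this for all rational kernels whose denominator has no real zero. There is no gap unless both programs are infeasible (Theorem 3). Attainment of finite values is guaranteed exactly for the support functions that are piecewise linear on the orthant (Theorems 4–6).

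The closest earlier results descend from the Frank–Wolfe theorem [10]. They give attainment for convex polynomials (Belousov and Klatte [4]), for quasiconvex polynomials (Bank and Mandel [2]), and for polynomials with one nonempty convex sublevel set (Martínez-Legaz, Noll and Sosa [16]). Lee, Li and Pham [15] recently treated a quadratic objective with linear constraints and one convex polynomial constraint. These results concern minimization. For saddle points on unbounded sets, Hartung [12] and McLinden [17] assume quasiconvexity together with conditions at infinity, while Nie, Yang and Zhou [19] decide existence algorithmically for generic polynomial data.

A mixed kernel escapes the convexity-based theorems. The function $x_1+(x_2+x_2^3)$ is convex plus pseudoconvex, yet it has no convex sublevel set in $\mathbb R^2$. With coupled blocks, sublevel sets can even be unbounded without containing a half-line. We therefore replace recession directions by a parity count on an algebraic curve of critical points. The resulting Theorem 1 appears to be new even for pure minimization.

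Counting real preimages modulo two is a classical device, used for instance in [5]. The box property in Lemma 1(c) is related to the semi-monotone sets of [3], and Step 4 of the main proof is in the spirit of facial reduction [7].

## 2. PRELIMINARIES

For a nonempty compact convex set $C$, write $s(x|C)=\max\{x^Tw:w\in C\}$. A *box* is a product of nonempty closed intervals, which may be points or unbounded. A function is *regular* if it is a quotient of real polynomials whose denominator has no real zero. Standard facts on semialgebraic sets are taken from [6].

We use two published theorems.

- *Hartman–Stampacchia* [11]. If $B\subset\mathbb R^k$ is nonempty, compact and convex, and $T:B\to\mathbb R^k$ is continuous, then some $\xi\in B$ satisfies $T(\xi)^T(\xi'-\xi)\ge0$ for all $\xi'\in B$.
- *Sion* [20], see also [14]. Let $C$ be compact convex and $Z$ convex. If $f:C\times Z\to\mathbb R$ is upper semicontinuous and quasiconcave in its first argument, and lower semicontinuous and quasiconvex in its second, then $\max_C\inf_Zf=\inf_Z\max_Cf$.

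**Definition 1** — Split the variables as $x=(x^1,x^2)$. A differentiable $q:\mathbb R^n\to\mathbb R$ is *mixed convex* if, for all $x,u\in\mathbb R^n$,
$$\nabla_{x^2}q(u)^T(x^2-u^2)\ge0\ \Rightarrow\ q(x)\ge q(u)+\nabla_{x^1}q(u)^T(x^1-u^1).\tag{1}$$

This is convexity if $x^2$ is absent and pseudoconvexity if $x^1$ is absent. It holds for every differentiable convex function, and for a differentiable convex function of $x^1$ plus a pseudoconvex function of $x^2$.

**Definition 2** — A differentiable $q:\mathbb R^n\to\mathbb R$ is *box-pseudoconvex* if, for all $x,u\in\mathbb R^n$,
$$\partial_jq(u)(x_j-u_j)\ge0\ \text{ for all }j\ \Rightarrow\ q(x)\ge q(u).\tag{2}$$
A *box kernel* is a regular function $K$ on $\mathbb R^n\times\mathbb R^m$ such that $K(\cdot,y)$ and $-K(x,\cdot)$ are box-pseudoconvex for all $x,y$.

Condition (2) says that, on every box, each Kuhn–Tucker point of $q$ is a minimizer. It follows from (1). It is preserved when coordinates are permuted, fixed or changed in sign.

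**Definition 3** — Let $K:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^k$ be regular, and let $\Lambda\subset\mathbb R^k$ be nonempty, compact and convex. The system $(K,h,\Lambda)$ is *admissible* if $K_\lambda(x,y)=K(x,y)+\lambda^Th(x)$ is a box kernel for every $\lambda\in\Lambda$.

Given such a system and boxes $X,Y$, put
$$\varphi(x)=\sup_{y\in Y}K(x,y),\qquad \varphi_\lambda=\varphi+\lambda^Th,\qquad \rho(x)=s(h(x)|\Lambda).$$
Call $(x,y,\lambda)\in X\times Y\times\Lambda$ *stationary* if $\lambda^Th(x)=\rho(x)$ and
$$\nabla_xK_\lambda(x,y)^T(x'-x)\ge0\ge\nabla_yK_\lambda(x,y)^T(y'-y)\qquad(x'\in X,\ y'\in Y).$$
On boxes these inequalities hold coordinate by coordinate. By (2), $(x,y)$ is then a saddle point of $K_\lambda$ on $X\times Y$. Consequently
$$\varphi(x)=K(x,y),\qquad K_\lambda(x,y)=\varphi(x)+\rho(x)=\min_X(\varphi+\rho)=\min_X\varphi_\lambda.\tag{3}$$
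If $X$ and $Y$ are compact, a stationary triple exists: apply the Hartman–Stampacchia theorem to $(\nabla_xK_\lambda,-\nabla_yK_\lambda,-h)$ on $X\times Y\times\Lambda$.

**Lemma 1** — *Let $(K,h,\Lambda)$ be admissible and $\alpha=\inf_X(\varphi+\rho)\in[-\infty,+\infty]$.*

*(a) If $X$ is compact, then $\alpha=\sup_{\lambda\in\Lambda,\,y\in Y}\min_{x\in X}K_\lambda(x,y)$.*

*(b) For every box $X$, $\alpha=\max_{\lambda\in\Lambda}\inf_X\varphi_\lambda$.*

*(c) Let $\lambda\in\Lambda$ and $a,a'\in\mathbb R^n$, and let $c$ lie between $a_j$ and $a'_j$. The smallest box containing $a,a'$ has a point $x$ with $x_j=c$ and $\varphi_\lambda(x)\le\max\{\varphi_\lambda(a),\varphi_\lambda(a')\}$.*

PROOF: In (a) and (b) the right side is clearly at most $\alpha$, so we may assume $\alpha>-\infty$.

(a) Let $\beta<\alpha$. Finitely many of the open sets $\{x:K(x,y)+\rho(x)>\beta\}$, $y\in Y$, cover $X$. Choose a compact box $Y'\subset Y$ containing the corresponding points $y$. By (3), a stationary triple $(\hat x,\hat y,\lambda)$ on $X\times Y'$ satisfies $\min_XK_\lambda(\cdot,\hat y)>\beta$.

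(b) Finitely many points of $X$ lie in a compact subbox. By (a), the compact sets $\{\lambda\in\Lambda:\varphi_\lambda(x)\ge\beta\}$, for $x\in X$ and $\beta<\alpha$, therefore have the finite intersection property. A common point attains the maximum.

(c) Let $X'$ be the part of that box on which $x_j=c$. For a compact box $Y'\subset Y$, take a stationary triple $(\hat x,\hat y,\lambda)$ of $(K,h,\{\lambda\})$ on $X'\times Y'$. The inequality $\partial_iK_\lambda(\hat x,\hat y)(x_i-\hat x_i)\ge0$ holds at both $x=a$ and $x=a'$ if $i\ne j$, and at one of them at least if $i=j$. By (2),
$$\max_{Y'}K_\lambda(\hat x,\cdot)=K_\lambda(\hat x,\hat y)\le\max\{\varphi_\lambda(a),\varphi_\lambda(a')\}.$$
Let $Y'$ increase to $Y$ and take a cluster point of the points $\hat x$. □

A quasiconvex function $\theta:\mathbb R\to[-\infty,+\infty]$ is monotone near each end of the line, so it has limits $\theta(\pm\infty)$. Quasiconvexity also gives
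$$\theta(+\infty)\le0\ \Rightarrow\ \max\{\theta,0\}\text{ is nonincreasing}.\tag{4}$$

**Definition 4** — The class $\mathcal P_N$ consists of the quasiconvex $\theta:\mathbb R\to[-\infty,+\infty]$ for which there is a nonzero real polynomial $P(t,r)$ of degree at most $N$ such that, for all $t$ outside a countable set,
$$P(t,r)\ge0\ \text{ if }r>\theta(t),\qquad P(t,r)\le0\ \text{ if }r<\theta(t).\tag{5}$$

**Lemma 2** — *(a) $\mathcal P_N$ is closed under positive multiples and under pointwise limits of sequences.*

*(b) Let $\theta\in\mathcal P_N$. If $\theta(+\infty)$ is finite, or if $\theta$ is bounded above, then $\theta\le\theta(+\infty)$ on $\mathbb R$.*

PROOF: (a) For multiples, rescale $r$. For limits, normalize the coefficient vectors of the polynomials and pass to a convergent subsequence. The limit polynomial satisfies (5) outside the union of the exceptional sets. Quasiconvexity passes to the limit.

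(b) Let $e=\deg_tP$. Under either hypothesis, some open interval of numbers $r$ lies above both limits $\theta(\pm\infty)$ or below both. For all but finitely many such $r$, the polynomial $P(\cdot,r)$ has degree $e$ and, by (5), the same sign at both ends of the line. So $e$ is even. If the two limits differed, the same argument with $r$ between them would make $e$ odd. Hence they agree, and quasiconvexity gives the claim. □

**Lemma 3** — *Let $G(t,x,y)$ be regular, with $G(t,\cdot,\cdot)$ a box kernel for each $t\in\mathbb R$. Let $\Sigma_t$ be the set of critical points of $G(t,\cdot,\cdot)$, and suppose that $\Sigma_t\ne\emptyset$ for infinitely many $t$. For such $t$, let $\theta(t)$ be the common value of $G(t,\cdot,\cdot)$ on $\Sigma_t$. Let $R\ne0$ be a polynomial vanishing on the graph of $\theta$.*

*Then there is a real polynomial $P$ of degree at most $2\deg R$ such that, for all but finitely many $t$, $\Sigma_t\neq\emptyset$ and $P(t,r)$ has the sign of $r-\theta(t)$.*

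PROOF: The critical points $\xi=(x,y)$ are exactly the saddle points on the whole space. So $\theta$ is well defined, and a nonempty $\Sigma_t$ equals
$$\{x:\sup_yG(t,x,y)\le\theta(t)\}\times\{y:\inf_xG(t,x,y)\ge\theta(t)\}.$$
Apply Lemma 1(c) to each factor. It shows that the values of any coordinate on the intersection of $\Sigma_t$ with any box form an interval.

Consider the real algebraic sets
$$W=\{(t,\xi):\xi\in\Sigma_t,\ \xi_j=c_j\ (j\in I)\}$$
on which $t$ takes infinitely many values. The choice $I=\emptyset$ gives one. Choose one with $|I|$ largest.

For $j\notin I$, the image of $W$ in the $(t,\xi_j)$-plane has empty interior, since otherwise $\xi_j$ could be fixed as well. Being semialgebraic, this image lies in the zero set of a nonzero polynomial. Its vertical sections are intervals, so all but finitely many of them have at most one point. Thus, outside a finite set $T_0$ of values of $t$, each fibre of $W$ has at most one point.

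The part $W_0$ of $W$ over $\mathbb R\setminus T_0$ is therefore semialgebraic of dimension one. Its complex Zariski closure has an irreducible component $\Gamma$, a curve, containing infinitely many points of $W_0$. This curve is stable under conjugation, and $t$ is not constant on it. Delete from $\Gamma$ the finitely many points where $t\in T_0$ or the denominator of $G$ vanishes. The remaining real points lie in $W_0$.

The map $(t,\xi)\mapsto(t,G(t,\xi))$ sends $\Gamma$ onto a dense subset of an irreducible plane curve $Q(t,r)=0$. Here $Q$ may be taken real and irreducible over $\mathbb C$, it involves $r$, and it divides $R$. All but finitely many points of the plane curve have the same number $\delta$ of preimages in $\Gamma$.

A real point has at most one real preimage, and its other preimages come in conjugate pairs. Infinitely many real points do have a real preimage, so $\delta$ is odd. Hence all but finitely many real zeros of $Q$ have a real preimage, and so lie on the graph of $\theta$.

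Let $\ell(t)r^e$ be the leading term of $Q$ in $r$. For all but finitely many real $t$, the polynomial $Q(t,\cdot)$ has degree $e$ and simple roots, and any real root must equal $\theta(t)$. A real root occurs for infinitely many $t$, so $e$ is odd. It therefore occurs for all but finitely many $t$, and $P=\ell Q$ has the required sign. □

## 3. A SADDLE POINT THEOREM

**Theorem 1** — *Let $(K,h,\Lambda)$ be admissible, with $\Lambda$ a polytope, and let $X,Y$ be boxes. If $\alpha=\inf_X(\varphi+\rho)$ is finite, then a stationary triple exists.*

*In particular, a box kernel $K$ has a saddle point on $X\times Y$ whenever one of $\inf_X\sup_YK$ and $\sup_Y\inf_XK$ is finite.*

PROOF: The second assertion follows from the first with $h=0$, after changing the sign of $K$ and exchanging the variables if necessary.

We prove the first by induction on $\dim X+\dim Y$, the case of dimension zero being trivial. Steps 1–4 show that the infimum is attained, using the theorem only in lower dimensions. Suppose that it is not attained, and subtract a constant from $K$ so that $\alpha=0$.

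*Step 1: Removal of the constraints.* Since $\varphi+\rho$ is lower semicontinuous, a minimizing sequence is unbounded. After passing to a subsequence, permuting coordinates and changing a sign, its first coordinate takes values $t_i\to+\infty$.

The infimum $\alpha_i$ of $\varphi+\rho$ on $X\cap\{x_1=t_i\}$ is finite, and $\alpha_i\to0$. By induction there is a stationary triple for this slice and $Y$; call its last entry $\lambda_i$. In particular $\alpha_i$ is attained, so $\alpha_i>0$.

Pass to a subsequence along which each coordinate of $(x,y)$ in these triples, other than $x_1$, is either always the same endpoint of its interval or always interior. Fix the coordinates of the first kind, and let those of the second kind range over $\mathbb R$. Write $(t,x,y)$ for the remaining variables, $t$ being the former $x_1$. With unconstrained suprema and infima, put
$$\psi(t,x)=\sup_yK(t,x,y),\qquad\theta_\lambda(t)=\inf_x\,[\psi(t,x)+\lambda^Th(t,x)]\qquad(t\in\mathbb R).$$

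For fixed $t$ the unconstrained problem has lower dimension, so the induction hypothesis applies to it. The chosen triples are stationary for it at $t=t_i$. By (3),
$$\theta_\lambda(t_i)\le\alpha_i=\theta_{\lambda_i}(t_i)\qquad(\lambda\in\Lambda).$$
Each $\theta_\lambda$ is quasiconvex, by Lemma 1(c) applied to the coordinate $t$. Using (4), we obtain
$$\theta_\lambda(+\infty)\le0\quad(\lambda\in\Lambda),\qquad\theta_{\lambda_i}(t)>0\quad(t\le t_i).\tag{6}$$

*Step 2: There is an $N$ with $\theta_\lambda\in\mathcal P_N$ for all $\lambda\in\Lambda$.* By the Tarski–Seidenberg theorem, the set $\{(\lambda,t,r)\in\Lambda\times\mathbb R^2:r=\theta_\lambda(t)\}$ is described by the signs of finitely many polynomials. Fix $\lambda$, and let $R$ be the product of those that do not vanish identically in $(t,r)$. Its degree is bounded independently of $\lambda$. It vanishes on the finite part of the graph of $\theta_\lambda$, since otherwise that graph would contain a disc.

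By induction and (3), $\theta_\lambda(t)$ is finite exactly when $K_\lambda(t,\cdot,\cdot)$ has a critical point, and it is then the critical value. If this happens for infinitely many $t$, Lemma 3 supplies the polynomial in (5). Otherwise $\theta_\lambda=\pm\infty$ outside a finite set, and $\{\theta_\lambda=-\infty\}$ is an interval. A nonzero polynomial in $t$ of degree at most two then satisfies (5).

*Step 3: An alternative.* Put
$$A=\{\tau(1,\lambda):\tau>0,\ \lambda\in\Lambda\},\qquad S_t=\{(\psi(t,x),h(t,x)):\psi(t,x)<\infty\}.$$
Both sets lie in $\mathbb R^{k+1}$. Let $c_1,\dots,c_p\in A$ and $\beta_1,\dots,\beta_p\in\mathbb R$. We claim that if the system $c_l^Te\le\beta_l$ $(1\le l\le p)$ has no solution $e\in S_t$, then there are $\nu_l\ge0$ with
$$\inf_{e\in S_t}\sum_l\nu_l(c_l^Te-\beta_l)>0.\tag{7}$$

Rescale so that $c_l=(1,\mu_l)$. The kernel $K(t,\cdot,\cdot)$, the functions $\mu_l^Th(t,\cdot)-\beta_l$ and the unit simplex form an admissible system. Its value $\inf_{e\in S_t}\max_l(c_l^Te-\beta_l)$ is nonnegative. It is not zero, because by induction it would then be attained. So it is positive, and Lemma 1(b) gives (7).

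*Step 4: A chain that cannot end.* For $a_1,\dots,a_j\in A$ and $a\in A$, put
$$S_t^j=\{e\in S_t:a_1^Te=\dots=a_j^Te=0\},\qquad\theta_a^j(t)=\inf\{a^Te:e\in S_t^j\}.$$
Call $a_1,\dots,a_j$ a *chain* if these vectors are linearly independent and

- (A) for $1\le l\le j$ and all $t$, we have $a_l^Te\ge0$ on $S_t^{l-1}$, and $S_t^l\ne\emptyset$;
- (B) for all $a\in A$, we have $\theta_a^j\in\mathcal P_N$ and $\theta_a^j(+\infty)\le0$.

The empty list is a chain, by (6) and Step 2. We show that every chain can be extended, which is impossible in $\mathbb R^{k+1}$.

Let $L$ be the span of the chain. By (6), the linear form given by $b_i=(1,\lambda_i)$ is positive on $S_t$ for $t\le t_i$. Hence $b_i\notin L$: this is clear if $j=0$, and otherwise it follows from $\emptyset\ne S_{t_i}^j\subset L^\perp$.

Project the $b_i$ orthogonally onto $L^\perp$, normalize them, and take a cluster point $b$. The projection of the polyhedral cone $A\cup\{0\}$ is closed. So the unit vector $b$ is the projection of some $a_{j+1}\in A\setminus L$.

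For every $t$ and every $e\in S_t^j$ we have $a_{j+1}^Te=b^Te\ge0$. By (B) and Lemma 2(b), $\theta^j_{a_{j+1}}$ is identically zero. Hence (7) cannot hold for the system
$$a_l^Te\le0\qquad(1\le l\le j+1),\tag{8}$$
and so (8) has a solution in $S_t$. By the successive nonnegativity conditions, its solutions in $S_t$ are exactly the points of $S_t^{j+1}$. This proves (A) for the longer list.

We next show that, for $a\in A$,
$$\theta^j_{a+\nu a_{j+1}}(t)\ \uparrow\ \theta_a^{j+1}(t)\qquad\text{as }0\le\nu\uparrow\infty.\tag{9}$$
The left side is nondecreasing in $\nu$ and at most the right side. Let $\beta<\theta_a^{j+1}(t)$. Then (8) together with $a^Te\le\beta$ has no solution in $S_t$. In the resulting inequality (7), the multiplier of $a^Te-\beta$ is positive, because $S_t^{j+1}\ne\emptyset$. Divide by it and restrict to $S_t^j$. This gives $\theta^j_{a+\nu a_{j+1}}(t)\ge\beta$ for some $\nu\ge0$, and (9) follows.

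By (9) and Lemma 2(a), $\theta_a^{j+1}\in\mathcal P_N$. Its positive part is nonincreasing by (B), (4) and (9), and is finite because $S_t^{j+1}\ne\emptyset$.

Suppose that $\theta_a^{j+1}(+\infty)>0$. This limit is then finite, so $\theta_a^{j+1}$ is bounded above by Lemma 2(b). The functions on the left of (9) are then bounded above too. By Lemma 2(b) and (B) they are nonpositive. Thus $\theta_a^{j+1}\le0$, contrary to our supposition.

This proves (B) for the longer list. The resulting contradiction shows that the infimum is attained.

*Step 5: The remaining entries of the triple.* Return to the original variables, and let $\bar x$ minimize $\varphi+\rho$ on $X$. Lemma 1(b) gives $\lambda$ with $\inf_X\varphi_\lambda=\alpha$. It follows that $\varphi_\lambda(\bar x)=\alpha$ and $\lambda^Th(\bar x)=\rho(\bar x)$.

Put $X'=X\cap(\bar x+[-1,1]^n)$. Lemma 1(a), applied to $(K,h,\{\lambda\})$, gives $\sup_Y\min_{X'}K_\lambda=\alpha$. Now apply Steps 1–4 to $-K_\lambda$, with the variables exchanged and $h=0$. The total dimension is unchanged, so this supremum is attained at some $\bar y$. Therefore
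$$K_\lambda(\bar x,y)\le\alpha\le K_\lambda(x,\bar y)\qquad(x\in X',\ y\in Y).$$
Since $X'$ is a neighbourhood of $\bar x$ in $X$, the triple $(\bar x,\bar y,\lambda)$ is stationary. □

## 4. MIXED TYPE SYMMETRIC DUALITY

Let $n,m\ge1$. Split $x=(x^1,x^2)\in\mathbb R^n$ and $y=(y^1,y^2)\in\mathbb R^m$, allowing empty blocks. Let $K:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be differentiable, and let $C\subset\mathbb R^n$ and $D\subset\mathbb R^m$ be nonempty compact convex sets. None of $K,C,D$ is required to split along the blocks.

**Primal Problem (MP)** — Minimize
$$K(x,y)+s(x|C)-(y^1)^T\nabla_{y^1}K(x,y)-(y^2)^Tz^2$$
subject to
$$\nabla_yK(x,y)-z\le0,\qquad(y^2)^T(\nabla_{y^2}K(x,y)-z^2)\ge0,\qquad x\ge0,\qquad z\in D.$$

**Dual Problem (MD)** — Maximize
$$K(u,v)-s(v|D)-(u^1)^T\nabla_{x^1}K(u,v)+(u^2)^Tw^2$$
subject to
$$\nabla_xK(u,v)+w\ge0,\qquad(u^2)^T(\nabla_{x^2}K(u,v)+w^2)\le0,\qquad v\ge0,\qquad w\in C.$$

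Write $p=\inf(\mathrm{MP})$ and $d=\sup(\mathrm{MD})$, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Our convexity hypothesis is the following.

**(H)** For all $x\in\mathbb R^n$, $y\in\mathbb R^m$, $w\in C$ and $z\in D$, the functions $K(\cdot,y)+(\cdot)^Tw$ and $(\cdot)^Tz-K(x,\cdot)$ are mixed convex.

Changing the sign of $K$, exchanging its arguments and exchanging $C$ with $D$ preserves (H). It also exchanges the two programs, up to the sign of the objective. We refer to this as *symmetry*.

For $x\ge0$, $v\ge0$, $w\in C$ and $z\in D$, put
$$\Phi(x,z)=s(x|C)+\sup_{y\ge0}\,[K(x,y)-z^Ty],\qquad\Psi(v,w)=\inf_{u\ge0}\,[K(u,v)+w^Tu]-s(v|D).$$
The definitions give
$$\Phi(x,z)\ge K(x,v)+w^Tx-z^Tv\ge\Psi(v,w).\tag{10}$$

**Theorem 2** — (Weak duality) *If (H) holds, then $p\ge d$.*

PROOF: Let $(u,v,w)$ be feasible for (MD), and put $q=K(\cdot,v)+(\cdot)^Tw$. The objective value is $q(u)-(u^1)^T\nabla_{x^1}q(u)-s(v|D)$. For $x\ge0$, the constraints give $\nabla_{x^2}q(u)^T(x^2-u^2)\ge0$ and $(x^1)^T\nabla_{x^1}q(u)\ge0$. By (1),
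$$q(x)\ge q(u)-(u^1)^T\nabla_{x^1}q(u).$$
So the dual objective value is at most $\Psi(v,w)$. By symmetry, the objective value of a feasible point $(x,y,z)$ of (MP) is at least $\Phi(x,z)$. Now use (10). □

Suppose that $K$ is regular and (H) holds. For each $z\in D$, the kernel $K(x,y)-z^Ty$, the map $h(x)=x$ and the set $C$ form an admissible system.

If $\Psi(v,w)$ is finite, the infimum defining it is attained, by Theorem 1 with $Y=\{v\}$ and $\Lambda=\{w\}$. Any minimizer $u$ satisfies $\nabla q(u)\ge0$ and $u_j\partial_jq(u)=0$ for all $j$. Hence $(u,v,w)$ is feasible for (MD), with objective value $\Psi(v,w)$. The symmetric statement holds for $\Phi$. Together with the proof of Theorem 2, this gives
$$p=\inf\Phi,\qquad d=\sup\Psi.\tag{11}$$
It also shows that each program has an optimal solution exactly when its extremum in (11) is finite and attained.

**Theorem 3** — (Zero duality gap) *Let $K$ be regular and let (H) hold. If at least one of (MP) and (MD) is feasible, then $p=d$.*

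PROOF: By symmetry assume $p<+\infty$. By Theorem 2 we may assume that $p$ is finite. For $(w,z)\in C\times D$, put
$$U(w,z)=\inf_{x\ge0}\sup_{y\ge0}\,[K(x,y)+w^Tx-z^Ty],$$
and let $V(w,z)\le U(w,z)$ be the corresponding sup-inf. By Theorem 1, $U=V$ except where $U=+\infty$ and $V=-\infty$.

The condition $U(w,z)<+\infty$ does not depend on $w$. It defines a nonempty set $Z\subset D$. Likewise, the condition $V(w,z)>-\infty$ does not depend on $z$. Consequently
$$U(w,z)\text{ finite for some }z\ \Rightarrow\ U(w,\cdot)=V(w,\cdot)\text{ on }D.\tag{12}$$

By (11) and Lemma 1(b), $p=\inf_{z\in Z}\max_{w\in C}U(w,z)$. In particular some $w$ satisfies the premise of (12). Since $V(w,\cdot)$ is a supremum of affine functions, $Z$ is convex.

On $C\times Z$ the function $U=V$ takes values in $[-\infty,+\infty)$. It is an infimum of affine functions of $w$, and a supremum of a possibly empty family of affine functions of $z$. Sion's theorem therefore applies to $\exp U$, with $\exp(-\infty)=0$. It gives $\bar w\in C$ with $U(\bar w,z)\ge p$ for all $z\in Z$, and hence for all $z\in D$.

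By (12) and the symmetric form of Lemma 1(b),
$$d\ge\sup_{v\ge0}\Psi(v,\bar w)=\min_{z\in D}V(\bar w,z)\ge p.\tag{13}$$
Theorem 2 forces equality throughout. □

The set $D-\mathbb R^m_+$ is closed and convex, and its recession cone is $-\mathbb R_+^m$. Its extreme points lie in $D$, and it is the sum of their convex hull and that cone. It is a polyhedron exactly when $s(\cdot|D)$ is piecewise linear on $\mathbb R^m_+$.

**Theorem 4** — (Strong duality) *Let $K$ be regular, let (H) hold, and let $D-\mathbb R^m_+$ be a polyhedron. If $p$ is finite, then (MD) has an optimal solution, of value $p$.*

*If moreover $(\bar x,\bar y,\bar z)$ is optimal for (MP), then there are $\bar v\ge0$ and $\bar w\in C$ such that $(\bar x,\bar v,\bar z)$ is optimal for (MP) and $(\bar x,\bar v,\bar w)$ is optimal for (MD).*

PROOF: Let $D_0\subset D$ be the convex hull of the vertices of $D-\mathbb R^m_+$. Then $s(v|D_0)=s(v|D)$ for $v\ge0$. Take $\bar w$ from (13).

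Apply Theorem 1 on the two orthants, with $v$ as the minimizing variable, to the kernel $-K(u,v)-\bar w^Tu$, the map $h(v)=v$ and the polytope $D_0$. The function minimized is $-\Psi(\cdot,\bar w)$, and its infimum is $-p$. So $\Psi(\bar v,\bar w)=p$ for some $\bar v\ge0$, which proves the first assertion.

If $(\bar x,\bar y,\bar z)$ is optimal, then $\Phi(\bar x,\bar z)=p$, so equality holds throughout (10). Thus $\bar v$ attains the supremum in $\Phi(\bar x,\bar z)$, and $\bar x$ attains the infimum in $\Psi(\bar v,\bar w)$. The discussion before (11) shows that both stated triples are feasible, with value $p$. □

Symmetry gives the converse.

**Theorem 5** — (Converse duality) *Let $K$ be regular, let (H) hold, and let $C-\mathbb R^n_+$ be a polyhedron. If $d$ is finite, then (MP) has an optimal solution, of value $d$.*

*If moreover $(\bar u,\bar v,\bar w)$ is optimal for (MD), then there are $\bar x\ge0$ and $\bar z\in D$ such that $(\bar x,\bar v,\bar z)$ is optimal for (MP) and $(\bar x,\bar v,\bar w)$ is optimal for (MD).*

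The polyhedrality assumptions cannot be weakened.

**Theorem 6** — *Suppose that $E=D-\mathbb R^m_+$ is not a polyhedron. For every $C$ and every splitting of the variables, there is a kernel, affine in each argument, for which (MP) has an optimal solution and (MD) has none. The symmetric statement holds for $C$.*

PROOF: We first find $z_0\in E$ for which $\operatorname{cone}(E-z_0)$ is not closed. Characterizations of polyhedra of this kind go back to Klee [13]; we include the argument.

Suppose that all these cones are closed, and put $B=\{\tau(1,z):\tau>0,\ z\in E\}$. Let $a_1,\dots,a_j\in B$, $j\ge1$, have span $L_j$ and sum $\sigma(1,z)$. Then
$$B+L_j=B+\mathbb R(1,z)=\{(\tau,\xi):\xi-\tau z\in\operatorname{cone}(E-z)\}.$$
So the projection of $B$ onto $L_j^\perp$ is closed.

As $E$ is not a polyhedron, it has a convergent sequence of distinct extreme points $z_i\in D$. Let $b_i=(1,z_i)$ and $a_1=\lim b_i$. As long as infinitely many $b_i$ lie outside $L_j$, pass to a subsequence whose normalized projections onto $L_j^\perp$ converge, and choose $a_{j+1}\in B$ projecting to the limit.

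The process ends with linearly independent $a_1,\dots,a_r$ whose span contains $b_i$ for large $i$. By construction, all coefficients of $b_i$ in this basis are eventually positive. So $z_i$ is a convex combination, with positive weights, of $r$ distinct points of $E$. Extremality forces $r=1$. Then the $z_i$ eventually coincide, a contradiction.

Now choose $e$ in the closure of $\operatorname{cone}(E-z_0)$ but outside that cone. Take $M>\max_{w\in C}\|w\|_\infty$, and put
$$K(x,y)=M(-x_1+x_2+\dots+x_n)+y^T(z_0+x_1e).$$
This kernel satisfies (H). The value $\Phi(x,z)$ is finite exactly when $z_0+x_1e\le z$, which forces $x_1=0$. Hence $p=0$, attained at $x=0$, and $d=0$ by Theorem 3.

An optimal solution of (MD) would give $\Psi(v,w)=0$ for some $v\ge0$ and $w\in C$. Finiteness of $\Psi(v,w)$ requires $e^Tv\ge M-w_1>0$, and then $\Psi(v,w)=z_0^Tv-s(v|D)$. If this vanishes, $z_0$ maximizes $v^Tz$ over $E$. That gives $e^Tv\le0$, a contradiction. □

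## 5. SPECIAL CASES

(i) Take $K=f(x^1,y^1)+g(x^2,y^2)$, $C=C_1\times C_2$ and $D=D_1\times D_2$. This is the pair of [21], whose constraint (8) we read with the second block, as its proof of weak duality does. Hypothesis (H) holds if $f$ is convex–concave, each $g(\cdot,y^2)+(\cdot)^Tw^2$ with $w^2\in C_2$ is pseudoconvex, and each $g(x^2,\cdot)-(\cdot)^Tz^2$ with $z^2\in D_2$ is pseudoconcave.

For regular $f$ and $g$, Theorems 3–5 then dispense with all three nondegeneracy hypotheses of [21]. The component $\bar y$ may have to be replaced by $\bar v$, as already happens in linear programming. The general sublinear functionals allowed in [21] are not treated here.

(ii) If $x^2,y^2$ are absent, or if $x^1,y^1$ are absent, we obtain the two pairs of [18]. With $C=\{0\}$ and $D=\{0\}$, case (i) gives the pair of [8]. Whenever $C$ and $D$ are polytopes, $K$ is regular and (H) holds, the possible outcomes are those of linear programming: both programs are solvable with equal values, or one is unbounded and the other infeasible, or both are infeasible.

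(iii) Let $x^1=x_1$ and $x^2=x_2$, and consider
$$q_1(x)=(x_1-x_2-x_2^3)^2,\qquad q_2(x)=x_1^2x_2^2+x_1.$$

The function $q_1$ is convex in $(x_1,x_2+x_2^3)$, and $x_2+x_2^3$ has positive derivative, so (1) holds. Its nonempty sublevel sets are unbounded and contain no half-line.

For $q_2$, if $u_1u_2\ne0$, the premise of (1) gives $x_2^2\ge u_2^2$, and convexity in $x_1$ gives the conclusion. If $u_1u_2=0$, the conclusion reads $q_2(x)\ge x_1$. So $q_2$ is mixed convex. The set $\{q_2\le0\}$ meets $x_2=0$ in a half-line and $x_2=1$ in a bounded interval. Hence no coordinatewise homeomorphism of $\mathbb R^2$ makes $q_2$ quasiconvex.

The kernels $q_i(x)-q_j(y)+x_1y_1$ have coupled blocks, and they satisfy (H) whenever $C,D\subset\mathbb R\times\{0\}$.

(iv) If $Y$ is a point, Theorem 1 becomes a theorem of Frank–Wolfe type. Suppose that, on every box, each Kuhn–Tucker point of a regular function is a minimizer. Then the function attains its infimum on every box on which it is bounded below. The same conclusion holds for the maximum of finitely many regular functions, provided that all their convex combinations have this property.

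(v) Two examples show the limits of the hypotheses. In both, $n=m=1$, $C=D=\{0\}$, and only the Wolfe blocks are present.

The kernel $K=\sqrt{1+x^2}-x$ is real-analytic and semialgebraic and satisfies (H). Yet $p=0$ and (MD) is infeasible. So "regular" cannot be weakened to "analytic and semialgebraic".

The polynomial $K=x^2y-x$ violates (H) only for $y<0$. Here (MP) attains the value $0$. Problem (MD) maximizes $-u^2v$ subject to $2uv\ge1$ and $v\ge0$, and does not attain its supremum $0$. So in Theorem 4 it is not enough to impose (H) on the nonnegative orthants.

## REFERENCES

1. R. P. Agarwal, I. Ahmad, S. K. Gupta and N. Kailey, *Abstr. Appl. Anal.* (2011), Article 103597.
2. B. Bank and R. Mandel, *Parametric Integer Optimization*, Akademie-Verlag, Berlin (1988).
3. S. Basu, A. Gabrielov and N. Vorobjov, *J. Eur. Math. Soc.*, **15** (2013), 635–657.
4. E. G. Belousov and D. Klatte, *Comput. Optim. Appl.*, **22** (2002), 37–48.
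5. A. Białynicki-Birula and M. Rosenlicht, *Proc. Amer. Math. Soc.*, **13** (1962), 200–203.
6. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin (1998).
7. J. M. Borwein and H. Wolkowicz, *J. Austral. Math. Soc. Ser. A*, **30** (1981), 369–380.
8. S. Chandra, I. Husain and Abha, *Opsearch*, **36** (1999), 165–171.
9. G. B. Dantzig, E. Eisenberg and R. W. Cottle, *Pacific J. Math.*, **15** (1965), 809–812.
10. M. Frank and P. Wolfe, *Naval Res. Logist. Quart.*, **3** (1956), 95–110.
11. P. Hartman and G. Stampacchia, *Acta Math.*, **115** (1966), 271–310.
12. J. Hartung, *Pacific J. Math.*, **103** (1982), 401–408.
13. V. Klee, *Acta Math.*, **102** (1959), 79–107.
14. H. Komiya, *Kodai Math. J.*, **11** (1988), 5–7.
15. J. H. Lee, X. Li and T.-S. Pham, An extension of the Frank–Wolfe theorem, arXiv:2612.08692 (2026).
16. J. E. Martínez-Legaz, D. Noll and W. Sosa, Non-polyhedral extensions of the Frank-and-Wolfe theorem, arXiv:1805.03451 (2018).
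17. L. McLinden, *Math. Oper. Res.*, **9** (1984), 576–591.
18. B. Mond and M. Schechter, *Bull. Austral. Math. Soc.*, **53** (1996), 177–188.
19. J. Nie, Z. Yang and G. Zhou, The saddle point problem of polynomials, arXiv:1809.01218 (2018).
20. M. Sion, *Pacific J. Math.*, **8** (1958), 171–176.
21. X. M. Yang, K. L. Teo and X. Q. Yang, Mixed symmetric duality in nondifferentiable mathematical programming, *Indian J. Pure Appl. Math.*, **34** (2003), 805–815.
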